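# On the Oracles Needed for Uniform Learning of Classes of Recursive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform learner receives a description of a class of recursive functions and has to identify the members of that class. Zilles proved that no computable uniform learner succeeds in the limit on all descriptions of classes with at most two members, even if every description may have its own hypothesis space. We strengthen this theorem by admitting oracles and random choices.

An oracle permits uniform learning of all finite classes if and only if it is high or of PA degree. With any other oracle, no positive success probability can be guaranteed. An oracle permits uniform learning of all classes learnable in the limit if and only if it is high, or is both high₂ and of PA degree.

For classes of at most $n$ functions the optimal success probability is exactly $1/n$. This remains true for every oracle which is neither high nor of PA degree and whose jump computes no function diagonally non-recursive relative to $\emptyset''$. The condition on the jump cannot be omitted.

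# Contents

1. Introduction
2. Preliminaries
3. Definition of Uniform Learnability with Oracles
4. Uniform Learning from Descriptions of Finite Classes
5. Uniform Learning with a Bound on the Size of the Classes
6. Uniform Learning from Descriptions of All Learnable Classes

# 1 Introduction

Suppose a friend hands you an effective list of programs and promises that at most two of them halt on every input. She picks one of these and tells you its values one after another. After each value you answer with a number. Your answers have to settle down, and they have to settle on different numbers for different functions. You need not say what the numbers mean, since a suitable dictionary may be supplied afterwards. No algorithm wins this game for all lists. How much additional knowledge would it take?

The game is an instance of uniform learning. In Gold's model of identification in the limit [Go67], a strategy reads the values of a recursive function and converges to an index of it in some numbering, the hypothesis space. A uniform strategy also reads a description of the class from which the function is taken. Jantke [Ja79] showed that descriptions of single functions already defeat every uniform strategy working in a fixed acceptable numbering. Zilles [Zi00, Zi01a] allowed the hypothesis space to depend on the description in an arbitrary way. She proved that all solvable problems of behaviourally correct learning then become uniformly solvable, whereas learning in the limit still fails for classes of two functions [Zi00, Theorems 5.3 and 5.6]. This last theorem, with its consequences for finite and for arbitrary learnable classes [Zi00, Corollary 5.7 and Theorem 5.9], is the result we improve.

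Later work on this model compares inference criteria by means of finite classes [Zi01b] and studies unions of description sets [Zi02, Zi05]. For the synthesis of language learners see [OSW88, BCJ99]. In the non-uniform setting, Adleman and Blum [AB91] proved that exactly the high oracles allow the identification of all recursive functions; the theory of learning with oracles is developed in [F+94, KS96]. Ott and Stephan [OS00] use oracles to compare learning with synthesis for branches of recursive trees. Teams and probabilistic strategies are analysed by Smith [Sm82] and Pitt [Pi89].

The lower bounds of Adleman and Blum and of Kummer and Stephan exploit the fact that a hypothesis is a program. In our game hypotheses are mere labels. The closest earlier result for labels is Jockusch's theorem [Jo72]: an oracle computes a list of sets including all recursive sets if and only if it is high or of PA degree. Such a list provides labels. A uniform strategy, however, need not provide a list, and it may diverge on everything outside the class described.

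Our results are summarized below. The hypothesis spaces may be chosen freely, but they remain partial-recursive.

| Descriptions admitted | Oracles permitting uniform learning in the limit | Theorem |
|---|---|---|
| all learnable classes | exactly the high ones and the high₂ ones of PA degree | 6.1 |
| finite classes, or classes learnable with boundedly many mind changes | exactly the high ones and those of PA degree | 4.1 |
| classes of at most $n$ functions, $n\ge2$ | below the halting problem: exactly the high ones and those of PA degree | 4.2 |
| classes of at most $n$ functions, $n\ge2$ | in general: also some which are neither high nor of PA degree | 5.1 |

The negative parts of Theorems 4.1 and 4.2 hold for all success probabilities above $0$ and above $1/n$, respectively. Zilles's theorem is the case of Theorem 4.2 with $n=2$, the empty oracle and a deterministic strategy. We do not obtain a characterization of *all* oracles sufficient for a fixed $n$.

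Sections 2 and 3 contain definitions and simple tools. Finite classes are treated in Section 4. Section 5 separates classes of bounded size from arbitrary finite classes, and Section 6 deals with all learnable classes.

# 2 Preliminaries

For recursion-theoretic background see [Od89].

## 2.1 Notation

$\mathcal P$ and $\mathcal R$ denote the partial-recursive and the total recursive functions of one variable, and $\mathcal P^2,\mathcal R^2$ those of two variables. Finite objects are identified with their codes. We write $f{\restriction}s=(f(0),\dots,f(s-1))$ and use $\sqsubseteq$ for the prefix relation. The pairing function satisfies $\langle x,y\rangle\ge\max\{x,y\}$, and the code of a string is at least its length.

Fix an acceptable numbering $\tau$ of $\mathcal P$. Let $W_e$ be the domain of $\tau_e$ and $W_{e,s}$ its finite part enumerated within $s$ steps. Put
$$\mathrm{Fin}=\{e\mid W_e\text{ is finite}\},\qquad \mathrm{Inf}=\mathbb N\setminus\mathrm{Fin}.$$
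Also fix an acceptable numbering $(\varphi^b)_{b\in\mathbb N}$ of $\mathcal P^2$. The number $b$ *describes* the *recursive core*
$$\mathcal R_b=\{\varphi^b_i\mid i\in\mathbb N\}\cap\mathcal R.$$

$2^{\mathbb N}$ is the space of all total $\{0,1\}$-valued functions, and $[\sigma]$ is the set of its members extending $\sigma$. The set $\mathcal F\subseteq2^{\mathbb N}$ consists of the functions with finite support; they are coded by their supports. For $f\in\mathcal R$ define $\hat f\in2^{\mathbb N}$ by $\hat f(\langle x,y\rangle)=1\iff f(x)=y$. Note that $\hat f{\restriction}s$ can be computed from $f{\restriction}s$.

## 2.2 Inductive Inference Criteria

**Definition 2.1 (Identification in the Limit)** *A strategy $S$ identifies $f$ with respect to $\psi\in\mathcal P^2$ if the values $S(f{\restriction}s)$ are all defined and converge to some $j$ with $\psi_j=f$. A class $U\subseteq\mathcal R$ belongs to $\mathrm{EX}$ if one partial-recursive strategy identifies all its members with respect to one $\psi$. It belongs to $\mathrm{EX}_m$ if this is possible with at most $m$ changes of hypothesis on each member, where initial outputs "?" are allowed and do not count.*

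Any strategy can be made total by *delaying* it. On input $\sigma$, run it for $|\sigma|$ steps on each prefix of $\sigma$. Return the result for the longest prefix up to which all these computations have stopped, replacing "?" or a missing result by $0$.

Translating hypotheses into $\tau$-indices and delaying, we obtain an effective list $N_0,N_1,\dots$ of total recursive strategies with two properties. Every class in EX is identified with respect to $\tau$ by some $N_j$. For a class in $\mathrm{EX}_m$, this $N_j$ can be chosen to change its output at most $m+1$ times on each member.

## 2.3 Oracles

Let $\Phi_e^X$ be the $e$-th partial $X$-recursive function, $X'$ the jump of $X$, and $K=\emptyset'$. We use Post's theorem, the limit lemma and $\mathrm{Inf}\equiv_TK'$ without further comment.

**Definition 2.2 (Properties of Oracles)** *A set $A$ is high if $K'\le_TA'$, and high₂ if $K''\le_TA''$. It is PA (of PA degree) if it computes a total $\{0,1\}$-valued extension of $u(x)=\tau_x(x)\bmod 2$.*

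*Let $J(c)=\Phi_c^{K'}(c)$. A total function $h$ is diagonally non-recursive (DNR) relative to $K'$ if $h(c)\ne J(c)$ whenever $J(c)$ is defined.*

Clearly no $K'$-recursive function is DNR relative to $K'$.

A $\Pi^0_1(A)$ class is a subset of $2^{\mathbb N}$, or of a finite power of it, whose complement is an $A$-r.e. union of basic open sets. By compactness, non-emptiness of such a class is a $\Pi_1^A$ property of its index. The members of a finite $\Pi^0_1(A)$ class are $A$-recursive. We need three further known results.

**Theorem 2.1**

1. *If $A$ is high, then some $A$-recursive strategy identifies all of $\mathcal R$ with respect to $\tau$* [AB91].
2. *Let $A$ be PA, $\theta\in\mathcal P$ and $g\in\mathcal R$, with $\theta(x)\le g(x)$ wherever $\theta$ is defined. Then $A$ computes a total extension of $\theta$ bounded by $g$* (see [JS72, Od89]).
3. *If $Y\not\le_TX$, then $\{Z\mid Y\le_TX\oplus Z\}$ has measure zero* ([Sa63], relativized).

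# 3 Definition of Uniform Learnability with Oracles

## 3.1 The Learning Model

We consider the following description sets:
$$\begin{aligned}
B_n&=\{b\mid \operatorname{card}\{i\mid\varphi^b_i\in\mathcal R\}\le n\},& B_{\rm fin}&=\textstyle\bigcup_nB_n,\\
C_n&=\{b\mid\operatorname{card}\mathcal R_b\le n\},& C_{\rm fin}&=\textstyle\bigcup_nC_n,\\
C_{\rm mc}&=\{b\mid\exists m\ [\mathcal R_b\in\mathrm{EX}_m]\},& C_{\rm EX}&=\{b\mid\mathcal R_b\in\mathrm{EX}\}.
\end{aligned}$$
Thus $B_n\subseteq C_n\subseteq C_{\rm fin}\subseteq C_{\rm mc}\subseteq C_{\rm EX}$.

**Definition 3.1 (Suitable Description Sets)** *A set $B\subseteq C_{\rm EX}$ belongs to $\mathrm{suit}[A]$ if there is a partial $A$-recursive $S$ such that*
$$\forall b\in B\ \exists\psi\in\mathcal P^2\ \forall f\in\mathcal R_b\ [\lambda\sigma.S(b,\sigma)\text{ identifies }f\text{ with respect to }\psi].$$

The class $\mathrm{suit}[\emptyset]$ is called $\mathrm{suit}(\mathrm{EX},\mathrm{EX})$ in [Zi00]. Theorem 5.6 of that paper states $B_2\notin\mathrm{suit}[\emptyset]$.

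**Definition 3.2 (Suitability with Probability $p$)** *A probabilistic $A$-strategy $S(b,\sigma,\rho)$ has access to $A$ and to a sequence $\rho\in2^{\mathbb N}$ of fair coin tosses. A set $B\subseteq C_{\rm EX}$ belongs to $\mathrm{suit}_p[A]$ if some such strategy satisfies*
$$\forall b\in B\ \exists\psi\in\mathcal P^2\ \forall f\in\mathcal R_b\ \ \Pr_\rho[\lambda\sigma.S(b,\sigma,\rho)\text{ identifies }f\text{ with respect to }\psi]\ge p.$$

By delaying, we may assume that all strategies are total and that $S(b,\sigma,\rho)$ reads only $\rho{\restriction}|\sigma|$.

A *team* of $k$ uniform strategies succeeds on $B$ if, for each $b\in B$, its members can be given hypothesis spaces such that every $f\in\mathcal R_b$ is identified by at least one member. Following a random member and tagging its hypotheses with its number yields success probability at least $1/k$.

## 3.2 Basic Results

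**Proposition 3.1**

1. *If $U\subseteq\mathcal R$ is finite and a strategy converges on its members to pairwise different limits, then it identifies $U$ with respect to some $\psi\in\mathcal P^2$.*
2. *For $n\ge1$, a team of $n$ recursive strategies succeeds on $C_n$. Hence $C_n\in\mathrm{suit}_{1/n}[\emptyset]$.*

**Proof:** For the first assertion, place each member of $U$ at the index to which the strategy converges on it. For the second, take the constant strategies $0,\dots,n-1$ and a numbering listing $\mathcal R_b$ among its first $n$ functions.

*qed Proposition 3.1*

The next lemma lets us select the members of a core with the help of $K'$, while the description is still obtained effectively.

**Lemma 3.2** *Let the sets $E_a$ be r.e. in $K'$, uniformly in $a$. There is a recursive function $a\mapsto b(a)$ such that $\mathcal R_{b(a)}=\{\tau_j\mid j\in E_a\}\cap\mathcal R$ and $\varphi^{b(a)}$ has at most $\operatorname{card}E_a$ indices of total functions.*

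**Proof:** Write $j\in E_a\iff\exists y\,\forall z\,\exists t\ R(a,j,y,z,t)$ with $R$ recursive. Call a tuple $w=(z_0,\dots,z_{y-1})$ a *witness* for $(a,j)$ if

- $\forall z\,\exists t\ R(a,j,y,z,t)$, and
- for each $y'<y$, the number $z_{y'}$ is the least $z$ with $\forall t\ \neg R(a,j,y',z,t)$.

There is exactly one witness if $j\in E_a$, and none otherwise. Being a witness is a $\Pi_2$ property, say $\forall x\,\exists t\ R'(a,j,w,x,t)$. Let $\varphi^{b(a)}_{\langle j,w\rangle}(x)$ be $\tau_j(x)$ if $\exists t\ R'(a,j,w,x,t)$, and undefined otherwise. This function is total exactly when $w$ is a witness and $\tau_j$ is total, and then it equals $\tau_j$.

*qed Lemma 3.2*

Since descriptions cannot consult the learner's oracle, we cannot diagonalize against the learner directly. We use the following observation instead, in the manner of Jockusch [Jo72].

**Lemma 3.3** *If $A$ is not high and $V\supseteq\mathrm{Inf}$ is a $\Sigma_2^A$ set, then $V\cap\mathrm{Fin}\neq\emptyset$.*

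**Proof:** Otherwise $\mathrm{Inf}=V$ is both $\Sigma_2^A$ and $\Pi_2$, so $\mathrm{Inf}\le_TA'$.

*qed Lemma 3.3*

# 4 Uniform Learning from Descriptions of Finite Classes

**Theorem 4.1** *For every oracle $A$ the following conditions are equivalent:*

1. *$A$ is high or PA.*
2. $C_{\rm mc}\in\mathrm{suit}[A]$.
3. $C_{\rm fin}\in\mathrm{suit}[A]$.
4. *$B_{\rm fin}\in\mathrm{suit}_p[A]$ for some $p>0$.*

**Theorem 4.2** *Assume that $A'$ computes no function which is DNR relative to $K'$. (This holds whenever $A'\le_TK'$, in particular for all $A\le_TK$.) Let $n\ge2$ and $0<p\le1$. Then*
$$B_n\in\mathrm{suit}_p[A]\iff p\le1/n\ \text{ or }\ A\text{ is high or PA}.$$
*The same is true for $C_n$.*

We prepare the proofs with three lemmas.

## 4.1 Labels and Closed Classes

The first lemma combines the easy direction of Jockusch's theorem with Gold's identification by enumeration.

**Lemma 4.3** *If $A$ is PA, there is a total $A$-recursive strategy $L$ which converges on every $f\in\mathcal R$, with different limits for different functions.*

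**Proof:** By Theorem 2.1 there are uniformly $A$-recursive $\chi_j\in2^{\mathbb N}$ such that $\chi_j$ extends $\tau_j\bmod2$. Let $L(f{\restriction}s)$ be the least $j\le s$ with $\chi_j{\restriction}s=\hat f{\restriction}s$, or $0$ if there is none. The limit is the least $j$ with $\chi_j=\hat f$.

*qed Lemma 4.3*

We call this limit the *label* of $f$.

For the lower bounds we define partial-recursive $\{0,1\}$-valued functions $\theta_{e,d}$, uniformly in $e$ and $d$. Let $s_0<s_1<\cdots$ be the finite or infinite list of all $s$ with $W_{d,s+1}\ne W_{d,s}$. Outside this list $\theta_{e,d}$ has the value $0$. To compute $\theta_{e,d}(s_x)$, search for the least $t$ such that $u(x)$ converges within $t$ steps or $\operatorname{card}W_{e,t}>x$. Return $u(x)$ if the first alternative holds at this $t$, and $0$ otherwise.

Let $Q_{e,d}\subseteq2^{\mathbb N}$ be the $\Pi^0_1$ class of total extensions of $\theta_{e,d}$. Three properties will be used.

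- **(Q1)** If $e\in\mathrm{Inf}$, then $\theta_{e,d}$ is total.
- **(Q2)** If $e\in\mathrm{Fin}$ and $d\in\mathrm{Inf}$, then every $X\in Q_{e,d}$ is PA. Indeed, $X(s_x)=u(x)$ for all $x\ge\operatorname{card}W_e$ in the domain of $u$.
- **(Q3)** If $d\in\mathrm{Fin}$, then $Q_{e,d}\subseteq\mathcal F$.

The following lemma extends the other direction of Jockusch's theorem from lists of sets to lists of closed classes. Its proof applies Lemma 3.3 twice. The first application produces a class with many members, and the second makes these members recursive.

**Lemma 4.4** *Let $A$ be neither high nor PA, and let $n\ge1$. Let $P_{e,d,l}\subseteq2^{\mathbb N}$ be uniformly $\Pi^0_1(A)$ classes such that $\theta_{e,d}\in\bigcup_lP_{e,d,l}$ for all $e\in\mathrm{Inf}$ and all $d$. Then there are $e\in\mathrm{Fin}$ and $d,l$ such that $P_{e,d,l}$ contains $n$ different members of $\mathcal F$.*

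**Proof:** Fix $d\in\mathrm{Inf}$. The set
$$V_d=\{e\mid\exists l\ [P_{e,d,l}\cap Q_{e,d}\ne\emptyset]\}$$
is $\Sigma_2^A$ and contains Inf. By Lemma 3.3 there are $e\in\mathrm{Fin}$ and $l$ such that $P_{e,d,l}\cap Q_{e,d}$ is non-empty. By (Q2) this $\Pi_1^0(A)$ class has no $A$-recursive member, since $A$ is not PA. Hence it is infinite. As $d\in\mathrm{Inf}$ was arbitrary, the set
$$V=\{d\mid\exists e\in\mathrm{Fin}\ \exists l\ [\operatorname{card}(P_{e,d,l}\cap Q_{e,d})\ge n]\}$$
contains Inf.

A class has at least $n$ members exactly when there are $n$ different strings of equal length, each having an extension in it. Since Fin is $\Sigma_2$, it follows that $V$ is $\Sigma_2^A$. By Lemma 3.3, $V$ contains some $d\in\mathrm{Fin}$. Now (Q3) gives the assertion.

*qed Lemma 4.4*

## 4.2 Bounds on the Probability of Success

Suppose that $n$ members of a core share a prefix, and that on each of them the strategy keeps its hypothesis from this prefix on with probability at least $x$. That hypothesis is correct for at most one of the $n$ functions. If the strategy succeeds with probability $p$, it must therefore converge on one of them with probability at least $x+p-1/n$. We repeat this gain in $k$ coordinates until the probability exceeds $1$.

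A tuple $(X_1,\dots,X_k)$ of members of $2^{\mathbb N}$ is identified with the function obtained by interleaving them.

**Lemma 4.5** *Let $A$ be neither high nor PA, and let $n,k\ge1$ and $p$ satisfy $k(p-1/n)>1$. Let $\Gamma$ be a partial $K'$-recursive function whose values are finite subsets of $\mathcal F^k$. Assume:*

$(*)$ *For every total $A'$-recursive function $G$ whose values are $n$-element subsets of $\mathcal F^k$, there is a $c\in\operatorname{dom}\Gamma$ with $G(c)\subseteq\Gamma(c)$.*

*If $B\supseteq B_{\operatorname{card}\Gamma(c)}$ for all $c\in\operatorname{dom}\Gamma$, then $B\notin\mathrm{suit}_p[A]$.*

**Proof:** Suppose that $S$ witnesses $B\in\mathrm{suit}_p[A]$. Choose a rational $\delta$ with $1/k<\delta<p-1/n$. For $X\in2^{\mathbb N}$ put
$$\mathrm{stab}(b,t,X)=\Pr_\rho[\forall s\ge t\ \ S(b,X{\restriction}s,\rho)=S(b,X{\restriction}t,\rho)].$$
As $t$ grows, this value increases to the probability that $S$ converges on $X$. For fixed $t$, it is the infimum of the probabilities obtained by bounding $s$. These are rational numbers computable from $A$ and finite prefixes of $X$. Hence, for rational $x$, the classes $\{X\mid\mathrm{stab}(b,t,X)\ge x\}$ are uniformly $\Pi^0_1(A)$.

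*The descriptions.* Let $a=(a_1,\dots,a_k)$ range over tuples of triples $a_m=(e_m,d_m,c_m)$, and abbreviate $\theta_{e_m,d_m}$ by $\theta_m$. Suppose that some $e_m$ lies in Fin and that $\Gamma(c_m)$ is defined for the largest such $m$. Then let $E_a$ contain, for each $(g_1,\dots,g_k)\in\Gamma(c_m)$, one effectively chosen $\tau$-index of
$$(g_1,\dots,g_m,\theta_{m+1},\dots,\theta_k).\tag{1}$$
These functions are total by (Q1). In all other cases let $E_a=\emptyset$.

The sets $E_a$ are uniformly r.e. in $K'$. Take $b(a)$ from Lemma 3.2. Whenever $E_a\neq\emptyset$, we have $b(a)\in B$, and $\mathcal R_{b(a)}$ consists of the functions (1).

**Claim** Let $0\le m\le k$. For all $a_{m+1},\dots,a_k$ with $e_{m+1},\dots,e_k\in\mathrm{Inf}$ there are $a_1,\dots,a_m$, functions $g_1,\dots,g_m\in\mathcal F$ and a number $t$ such that
$$\mathrm{stab}\big(b(a),t,(g_1,\dots,g_m,\theta_{m+1},\dots,\theta_k)\big)\ge m\delta.$$

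*Proof of the Claim:* The case $m=0$ is trivial. Assume the claim for $m-1$, and fix $a_{m+1},\dots,a_k$ as in the statement.

Let $l$ range over tuples $(a_1,\dots,a_{m-1},g_1,\dots,g_{m-1},\sigma)$, where the $g_i$ belong to $\mathcal F$ and $\sigma$ is a binary string. Given $c,e,d,l$, put $a_m=(e,d,c)$; this determines $a$. For $Y\in2^{\mathbb N}$ write
$$X(Y)=(g_1,\dots,g_{m-1},Y,\theta_{m+1},\dots,\theta_k),$$
and define
$$P^c_{e,d,l}=\{Y\mid\sigma\sqsubseteq X(Y)\text{ and }\mathrm{stab}(b(a),|\sigma|,X(Y))\ge(m-1)\delta\}.$$
These classes are $\Pi_1^0(A)$ uniformly in $c,e,d,l$. By the induction hypothesis, $\theta_{e,d}\in\bigcup_lP^c_{e,d,l}$ whenever $e\in\mathrm{Inf}$. For every $c$, Lemma 4.4 thus provides $e,d,l,Y_1,\dots,Y_n$ such that
$$e\in\mathrm{Fin}\text{ and }Y_1,\dots,Y_n\text{ are different members of }\mathcal F\cap P^c_{e,d,l}.\tag{2}$$
Condition (2) is $\Sigma_2^A$ in $c,e,d,l$ and the codes of the $Y_i$. So $A'$ can find such data from $c$. With the data found, let
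$$G(c)=\{(g_1,\dots,g_{m-1},Y_i,0^\infty,\dots,0^\infty)\mid1\le i\le n\}\subseteq\mathcal F^k.$$
By $(*)$ there is a $c$ with $G(c)\subseteq\Gamma(c)$. Fix this $c$ and its data, and put $b=b(a)$.

The largest position of $a$ whose first entry lies in Fin is $m$. By (1), we get $b\in B$, and $\mathcal R_b$ contains the $n$ different functions $X(Y_i)$. Let $\psi$ be a hypothesis space for $b$ as in Definition 3.2. The events
$$D_i=\{\rho\mid\psi_{S(b,\sigma,\rho)}=X(Y_i)\}$$
are pairwise disjoint. Choose $i$ with $\Pr[D_i]\le1/n$.

Consider two events concerning the run of $S$ on $b$ and $X(Y_i)$. The first is that $S$ keeps forever the hypothesis it has on $\sigma$; its probability is at least $(m-1)\delta$. The second is that $S$ identifies $X(Y_i)$; its probability is at least $p$. Each event implies convergence, and their intersection lies in $D_i$. Therefore $S$ converges on $X(Y_i)$ with probability at least
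$$(m-1)\delta+p-1/n>m\delta.$$
Hence $\mathrm{stab}(b,t,X(Y_i))\ge m\delta$ for some $t$. Take $g_m=Y_i$.

*qed Claim*

For $m=k$ the claim yields a probability of at least $k\delta>1$, a contradiction.

*qed Lemma 4.5*

## 4.3 Proofs of the Characterizations

**Proof of Theorem 4.1:** The implications $2\Rightarrow3\Rightarrow4$ are immediate.

$1\Rightarrow2$: If $A$ is high, apply Theorem 2.1. Let $A$ be PA and take $L$ from Lemma 4.3. Define
$$S(b,\sigma)=(l,y_0,\dots,y_l),\qquad l=L(\sigma),$$
where $y_j$ is the output of $N_j$ on the longest prefix of $\sigma$ along which $N_j$ changes its output at most $l$ times. On a recursive function $l$ converges, and then so does each $y_j$.

Let $b\in C_{\rm mc}$. Choose $j$ and $m$ such that $N_j$ identifies $\mathcal R_b$ with at most $m$ changes of output, and put $l_0=\max\{j,m\}$. Define $\psi$ at the index $(l,y_0,\dots,y_l)$ as follows. If $l\ge l_0$, take $\tau_{y_j}$. If $l<l_0$, take the member of $\mathcal R_b$ with label $l$, if there is one. All other indices denote the empty function. Only finitely many functions have labels below $l_0$, so $\psi\in\mathcal P^2$. By construction, $S$ identifies $\mathcal R_b$ with respect to $\psi$.

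$4\Rightarrow1$: Let $A$ be neither high nor PA, and let $p>0$. Choose $n,k$ with $k(p-1/n)>1$, and code $\mathcal F^k$ bijectively by numbers. For $c\in\mathrm{Fin}$ let $\Gamma(c)$ consist of the tuples with code at most $\operatorname{card}W_c$. For $c\in\mathrm{Inf}$ leave $\Gamma(c)$ undefined.

Suppose $G$ violates $(*)$, and let $h(c)$ be the largest code in $G(c)$. Then $h\le_TA'$ and $h(c)>\operatorname{card}W_c$ for all $c\in\mathrm{Fin}$. Thus $c\in\mathrm{Inf}\iff\operatorname{card}W_c\ge h(c)$. This makes Inf recursive in $A'$, although $A$ is not high. So $(*)$ holds, and Lemma 4.5 gives $B_{\rm fin}\notin\mathrm{suit}_p[A]$.

*qed Theorem 4.1*

**Proof of Theorem 4.2:** Sufficiency follows, even for $C_n$, from Proposition 3.1 and Theorem 4.1.

For necessity, let $p>1/n$ and let $A$ be neither high nor PA. Choose $k$ with $k(p-1/n)>1$, and code the $n$-element subsets of $\mathcal F^k$ bijectively by numbers. Let $\Gamma(c)$ be the set with code $J(c)$, whenever $J(c)$ is defined. A function $G$ violating $(*)$ would be $A'$-recursive and DNR relative to $K'$. Hence $(*)$ holds, and Lemma 4.5 applies to $B_n$ and to $C_n$.

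*qed Theorem 4.2*

Since a team can be replaced by a probabilistic strategy, we also obtain the following bounds.

**Corollary 4.6** *Let $A$ be neither high nor PA. Then no finite team of $A$-recursive strategies succeeds on $B_{\rm fin}$. If $A$ also satisfies the assumption of Theorem 4.2, then for $n\ge2$ the least size of a team succeeding on $B_n$ is $n$.*

The lower bounds of this section never use the computability of $\psi$. They remain valid for arbitrary hypothesis spaces.

# 5 Uniform Learning with a Bound on the Size of the Classes

The assumption on $A'$ in Theorem 4.2 cannot be removed. Consequently, learning all finite classes requires strictly more than learning the classes of each bounded size.

**Theorem 5.1** *There is an oracle $A$, neither high nor PA, such that $C_n\in\mathrm{suit}[A]$ for all $n$.*

The construction controls the jump as in the low basis theorem [JS72]. It avoids PA degrees by merging incompatible $\Pi^0_1$ conditions, an idea due to Liu [Li12]. Merging may force two functions into the same closed class, so that they receive the same hypothesis. We therefore choose the conditions to be merged at random from a sunflower in the sense of [ER60]. It is then unlikely that any function from a small core is affected.

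**Proof:** Put $C=\{b\mid\operatorname{card}\mathcal R_b\le b\}$. It suffices to achieve $C\in\mathrm{suit}[A]$. Indeed, $C_n\setminus C$ is finite, and strategies for finitely many further descriptions can be built into a uniform strategy.

The oracle will determine, for each *column* $i$, the class
$$P_i=\{X\in2^{\mathbb N}\mid\forall t\ [\langle i,X{\restriction}t\rangle\in A]\}.$$

At each moment of the construction we have a binary string $\alpha$, which will be a prefix of $A$, a list of columns $i_1,\dots,i_m$ with repetitions allowed, and an index of a non-empty $\Pi^0_1$ class $\mathcal T\subseteq(2^{\mathbb N})^m$. For a tuple $X=(X_1,\dots,X_m)$ put
$$M(X)=\{\langle i_a,X_a{\restriction}t\rangle\mid1\le a\le m,\ t\in\mathbb N\}.$$
A binary string *admits* $X$ if it has no $0$ at a position in $M(X)$. We maintain two invariants:

- $\alpha$ admits every member of $\mathcal T$.
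- Whenever $\mathcal T$ is replaced, each new tuple $Y$ satisfies $M(Y)\supseteq M(X)$ for some old tuple $X$.

Initially $\alpha$ is empty, $m=0$, and $\mathcal T$ contains the empty tuple. The construction uses the oracle $K$, which decides emptiness of $\Pi^0_1$ classes, and a sequence $Z$ of coin tosses. Stage $s$ consists of four steps.

*Step 1 (a new column).* Let $s=\langle e,y\rangle$. Choose $i^*\ge|\alpha|$ larger than all columns used so far and append it to the list. Replace $\mathcal T$ by its product with the class of all $X\in2^{\mathbb N}$ extending $\tau_e\bmod2$.

*Step 2 (the jump).* Consider the $\Pi^0_1$ class of all $X\in\mathcal T$ such that no $\beta\sqsupseteq\alpha$ admitting $X$ makes $\Phi_s^\beta(s)$ converge. If it is non-empty, let it be the new $\mathcal T$. Otherwise find a $\beta\sqsupseteq\alpha$ which makes $\Phi_s^\beta(s)$ converge and admits some member of $\mathcal T$. Replace $\alpha$ by $\beta$ and restrict $\mathcal T$ to the tuples admitted by $\beta$.

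*Step 3 (avoiding PA degrees).* Choose a power of two $q\ge2^{s+2}m(i^*+1)^2$ and put $r=(2q)^{2^m}$. For $z\in\mathbb N$ and $v<r$ let
$$\mathcal T_{z,v}=\{X\in\mathcal T\mid\text{no }\beta\sqsupseteq\alpha\text{ admitting }X\text{ satisfies }\Phi_s^\beta(\langle r,z\rangle){\downarrow}\ne v\}.$$
These classes are uniformly $\Pi^0_1$. Compute a $\tau$-index $x$ of the function which, on input $z$, searches for a $v<r$ with $\mathcal T_{z,v}=\emptyset$ and returns the first one found. Ask $K$ whether $\tau_x(x)$ is defined.

*Case 1: $\tau_x(x)=v$.* Since $\mathcal T_{x,v}=\emptyset$, we can find a $\beta\sqsupseteq\alpha$ admitting some member of $\mathcal T$ with $\Phi^\beta_s(\langle r,x\rangle){\downarrow}\ne v$. Replace $\alpha$ by $\beta$ and restrict $\mathcal T$ to the tuples admitted by $\beta$.

*Case 2: $\tau_x(x)$ is undefined.* Then all $r$ classes $\mathcal T_{x,v}$ are non-empty. Search for

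- a set $I\subseteq\{1,\dots,m\}$,
- different values $v_1,\dots,v_{2q}<r$, and
- strings $\sigma_{a,j}$ of equal length, for $a\notin I$ and $1\le j\le2q$, which are pairwise different for each fixed $a$,

such that there exist tuples $X^j\in\mathcal T_{x,v_j}$ with
$$X^j_a=X^1_a\ \text{ for }a\in I,\qquad\sigma_{a,j}\sqsubseteq X^j_a\ \text{ for }a\notin I\qquad(1\le j\le2q).$$
The existence of these tuples is the non-emptiness of a $\Pi^0_1$ class, so $K$ can test it.

The search succeeds. To see this, take one tuple from each $\mathcal T_{x,v}$. A list of $w^2$ objects contains $w$ equal or $w$ pairwise different entries. Applying this to the $m$ coordinates in turn leaves $2q$ tuples which, in each coordinate, are all equal or pairwise different.

Now use the next $\log_2q$ bits of $Z$ to choose $j\in\{1,\dots,q\}$ uniformly. For each $a\notin I$ append another coordinate with column $i_a$; we say that this column is *split*. The new $\mathcal T$ consists of all tuples $(X,(Y_a)_{a\notin I})$ such that, with $Y_a:=X_a$ for $a\in I$,
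$$X\in\mathcal T_{x,v_{2j-1}},\quad Y\in\mathcal T_{x,v_{2j}},\quad\text{and}\quad\sigma_{a,2j-1}\sqsubseteq X_a,\ \ \sigma_{a,2j}\sqsubseteq Y_a\ \text{ for }a\notin I.$$
This is a non-empty $\Pi_1^0$ class. The set $M$ of such a tuple is $M(X)\cup M(Y)$.

*Step 4 (trimming).* Choose $t$ larger than $s$, than $|\alpha|$, and than the lengths of any strings $\sigma_{a,j}$ found in Step 3. Find strings $\gamma_a$ of length $t$, one for each current coordinate, such that some $X\in\mathcal T$ satisfies $\gamma_a\sqsubseteq X_a$ for all $a$. Restrict $\mathcal T$ to the tuples with these prefixes.

Extend $\alpha$ properly as follows. Put $0$ at every position $\langle i,\gamma\rangle$ with $i\le i^*$ and $|\gamma|=t$ which is not of the form $\langle i_a,\gamma_a\rangle$. Put $1$ at all other new positions. This ensures
$$P_i\subseteq\bigcup\{[\gamma_a]\mid i_a=i\}\qquad\text{for all }i\le i^*.\tag{3}$$

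*End of stage $s$.*

For every $Z$, all steps terminate and preserve the invariants. Let $A$ be the union of the strings $\alpha$.

**Claim 1** Every class $\mathcal T$ occurring in the construction contains a tuple $X$ with $M(X)\subseteq A$.

*Proof of Claim 1:* By the invariants, each later $\alpha$ admits some member of $\mathcal T$. The sets of admitted members form a decreasing sequence of non-empty compact sets. Take $X$ in their intersection.

*qed Claim 1*

**Claim 2** $A'\le_TK\oplus Z$, and $A$ is not PA.

*Proof of Claim 2:* By Claim 1, $\Phi_s^A(s)$ diverges if the first alternative of Step 2 occurs. Otherwise it converges. Since the construction is recursive in $K\oplus Z$, so is $A'$.

If $A$ were PA, Theorem 2.1 would yield a total $\Phi_s^A$ extending the partial function $\langle r,x\rangle\mapsto\tau_x(x)\bmod r$, where $r\ge1$. Consider Step 3 of stage $s$. Case 1 makes $\Phi^A_s$ disagree with this function. In Case 2, Claim 1 gives $X\in\mathcal T_{x,v_{2j-1}}$ and $Y\in\mathcal T_{x,v_{2j}}$, both admitted by all prefixes of $A$. Then $\Phi_s^A(\langle r,x\rangle)$ equals both $v_{2j-1}$ and $v_{2j}$, which is impossible.

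*qed Claim 2*

*The choice of $Z$.* Call stage $s$ *bad* if Case 2 occurs and one of the chosen strings $\sigma_{a,2j-1},\sigma_{a,2j}$ with $a\notin I$ is a prefix of $\hat f$, for some $f\in\mathcal R_b$ with $b\in C$ and $b\le i^*$. There are at most $(i^*+1)^2$ such functions $f$. For each $f$ and $a$, at most one value of $j$ has this effect. Conditional on all earlier coin tosses, stage $s$ is therefore bad with probability at most
$$m(i^*+1)^2/q\le2^{-s-2},$$
where $m$ is the number of coordinates at the beginning of Step 3.

Thus, with probability at least $1/2$, no stage is bad. By Theorem 2.1, almost all $Z$ satisfy $K'\not\le_TK\oplus Z$. Fix a $Z$ with both properties. By Claim 2, the resulting $A$ is neither high nor PA.

**Claim 3** Let $b\in C$. For every $f\in\mathcal R_b$ there is an $i\ge b$ with $\hat f\in P_i$. For every $i\ge b$ there is at most one $f\in\mathcal R_b$ with $\hat f\in P_i$.

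*Proof of Claim 3:* Let $\hat f=\tau_e$. Step 1 opens infinitely many columns $i$ for $e$. By Claim 1, each of them satisfies $\hat f\in P_i$.

Now let $i\ge b$. If column $i$ is never opened, then $P_i=\emptyset$ by (3). If it is opened but never split, it always has just one coordinate. Then (3) confines $P_i$ to a single prefix at arbitrarily large lengths, so $P_i$ has at most one member.

Otherwise consider the stage at which column $i$ is first split. There $b\le i\le i^*$, and the only coordinate $a$ of this column lies outside $I$. Step 4 of that stage gives $P_i\subseteq[\sigma_{a,2j-1}]\cup[\sigma_{a,2j}]$. Since the stage is not bad, $P_i$ contains no $\hat f$ with $f\in\mathcal R_b$.

*qed Claim 3*

Finally let $S(b,f{\restriction}s)$ be the least $i\in\{b,\dots,b+s\}$ such that $\langle i,\hat f{\restriction}t\rangle\in A$ for all $t\le s$, or $0$ if there is none. For $b\in C$ and $f\in\mathcal R_b$, this converges to the least $i\ge b$ with $\hat f\in P_i$. By Claim 3, the limits differ for different members of $\mathcal R_b$. Proposition 3.1 gives $C\in\mathrm{suit}[A]$.

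*qed Theorem 5.1*

# 6 Uniform Learning from Descriptions of All Learnable Classes

For an infinite core it is no longer enough to tell its members apart, because a single partial-recursive numbering has to interpret infinitely many hypotheses. This adds a condition on the second jump of the oracle.

Let $C_{\rm num}$ be the set of all $b$ such that $\mathcal R_b$ is empty or equals $\{\psi_i\mid i\in\mathbb N\}$ for some $\psi\in\mathcal R^2$. Identification by enumeration [Go67] shows $C_{\rm num}\subseteq C_{\rm EX}$.

**Theorem 6.1** *For every oracle $A$ the following conditions are equivalent:*

1. $C_{\rm EX}\in\mathrm{suit}[A]$.
2. $C_{\rm num}\in\mathrm{suit}[A]$.
3. *$A$ is high, or $A$ is both PA and high₂.*

The proof uses functions with one movable gap. The construction follows Kummer and Stephan [KS96]; we include the version needed here.

**Lemma 6.2** *There are uniformly partial-recursive $\{0,1\}$-valued functions $\eta_e$ with the following properties:*

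1. *If $e\in\mathrm{Inf}$, then $\eta_e$ is total.*
2. *If $e\in\mathrm{Fin}$, then every extension of $\eta_e$ in $2^{\mathbb N}$ belongs to $\mathcal F$ and has no $\tau$-index below $\operatorname{card}W_e$.*

**Proof:** After stage $s$, the function $\eta_e$ is defined on $\{0,\dots,s\}$ except at a gap $h_s$. Start with $h_0=0$. At stage $s+1$ carry out the first applicable instruction.

- If some uncancelled $j<\operatorname{card}W_{e,s}$ makes $\tau_j(h_s)$ converge within $s$ steps, cancel the least such $j$. Let $\eta_e(h_s)$ be a bit different from $\tau_j(h_s)$, and put $h_{s+1}=s+1$.
- If $W_{e,s+1}\ne W_{e,s}$, put $\eta_e(h_s)=0$ and $h_{s+1}=s+1$.
- Otherwise put $\eta_e(s+1)=0$ and $h_{s+1}=h_s$.

For $e\in\mathrm{Inf}$ the gap moves infinitely often, so $\eta_e$ is total. For $e\in\mathrm{Fin}$ it reaches a final position $h$, and $\eta_e$ is zero beyond $h$. If $j<\operatorname{card}W_e$ is cancelled, then $\tau_j$ contradicts $\eta_e$. If it is never cancelled, then $\tau_j(h)$ is undefined.

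*qed Lemma 6.2*

**Proof of Theorem 6.1:** The implication $1\Rightarrow2$ is immediate.

$2\Rightarrow3$: Let $S$ witness $C_{\rm num}\in\mathrm{suit}[A]$. Since $C_{\rm fin}\subseteq C_{\rm num}$, Theorem 4.1 shows that $A$ is high or PA. Assume that $A$ is not high. We have to prove $K''\le_TA''$.

Let $T(c)$ be the number of steps in the computation of $J(c)$. This partial $K'$-recursive function has domain $K''$. By Lemma 3.2 there is a recursive function $c\mapsto b(c)$ with
$$\mathcal R_{b(c)}=\mathcal F\cup\{\eta_e\mid T(c)\text{ is defined},\ e\le T(c),\ e\in\mathrm{Inf}\}.$$
Each of these cores consists of $\mathcal F$ and finitely many further recursive functions. Hence $b(c)\in C_{\rm num}$ for all $c$.

The function
$$\mu(e,l)=\max\big(\{0\}\cup\{\tau_i(l)\mid i\le e,\ \tau_i(l)\text{ is defined}\}\big)$$
is $K$-recursive. Let $V_c$ be the set of all $e$ for which there are $l,t$ such that

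- $\operatorname{card}W_e>\mu(e,l)$, and
- some extension $X\in2^{\mathbb N}$ of $\eta_e$ satisfies $S(b(c),X{\restriction}s)=l$ for all $s\ge t$.

The first condition is decidable in $K$. The second expresses the non-emptiness of a $\Pi_1^0(A)$ class. So the sets $V_c$ are uniformly $\Sigma_2^A$.

**Claim 1** If $T(c)$ is defined, then $V_c$ contains every $e\in\mathrm{Inf}$ with $e\le T(c)$.

*Proof of Claim 1:* The function $\eta_e$ belongs to $\mathcal R_{b(c)}$, so $S$ converges on it to some $l$. The inequality $\operatorname{card}W_e>\mu(e,l)$ holds because $W_e$ is infinite.

*qed Claim 1*

**Claim 2** $V_c\cap\mathrm{Fin}$ is finite for every $c$.

*Proof of Claim 2:* Let $\psi\in\mathcal P^2$ be a hypothesis space for $b(c)$. Choose $i$ such that $\tau_i$ is total and translates $\psi$-indices into $\tau$-indices. Suppose that some $e\ge i$ lies in $V_c\cap\mathrm{Fin}$, with witnesses $l,t,X$. By Lemma 6.2, $X\in\mathcal F\subseteq\mathcal R_{b(c)}$. Hence $\psi_l=X$, and $\tau_i(l)$ is a $\tau$-index of $X$. But
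$$\tau_i(l)\le\mu(e,l)<\operatorname{card}W_e,$$
contrary to Lemma 6.2.

*qed Claim 2*

No $V_c$ contains all of Inf. Otherwise, removing its finitely many elements of Fin would give a counterexample to Lemma 3.3. Therefore
$$h(c)=\min(\mathrm{Inf}\setminus V_c)$$
is a total $A''$-recursive function. By Claim 1, $h(c)>T(c)$ whenever $T(c)$ is defined. Thus $c\in K''$ if and only if the computation of $J(c)$ stops within $h(c)$ steps. Since $K'\le_TA''$, this is decidable in $A''$.

$3\Rightarrow1$: For high $A$ apply Theorem 2.1. Let $A$ be PA and high₂.

Given $b,j,i$, the oracle $K'$ decides whether $\varphi_i^b$ is total. If it is, $K'$ also decides whether $N_j$ converges on it and whether the limit is a correct $\tau$-index. Hence $K''$ decides whether $N_j$ identifies all of $\mathcal R_b$. The least such $j$ is therefore a partial $A''$-recursive function $j(b)$, defined for all $b\in C_{\rm EX}$.

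Run the computation of $j(b)$ for $k$ steps, replacing $A''$ by the $k$-th stage of its $A'$-recursive enumeration. Call the result $j(b,k)$, with value $0$ if there is none. This function is total and $A'$-recursive. For $b\in C_{\rm EX}$ there is a $k_b$ such that $j(b,k)=j(b)$ for all $k\ge k_b$. By the limit lemma, $j(b,k)=\lim_sj(b,k,s)$ for a total $A$-recursive function $j(b,k,s)$.

Take $L$ from Lemma 4.3. On input $(b,f{\restriction}s)$, the strategy $S$ computes $l=L(f{\restriction}s)$. It then finds the least $k\ge l$ such that $N_{j(b,k,s)}$ has the same output on all $f{\restriction}t$ with $k\le t\le s$. Such a $k$ exists, since every $k\ge s$ passes this test. The output is
$$S(b,f{\restriction}s)=\langle l,N_{j(b,k,s)}(f{\restriction}s)\rangle.$$

Let $b\in C_{\rm EX}$, and let $f\in\mathcal R_b$ have label $l$. Let $k^*$ be the least $k\ge l$ such that $N_{j(b,k)}$ is constant on all $f{\restriction}t$ with $t\ge k$. It exists because $j(b,k)=j(b)$ for large $k$ and $N_{j(b)}$ converges on $f$.

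For large $s$, the label and the values $j(b,k,s)$ with $k\le k^*$ have reached their limits, and every $k$ with $l\le k<k^*$ has been refuted. From then on $S$ selects $k^*$. So $S$ converges to $\langle l,y\rangle$, where $y$ is the limit of $N_{j(b,k^*)}$ on $f$. If $l\ge k_b$, then $k^*\ge k_b$ and hence $\tau_y=f$.

Define $\psi_{\langle l,y\rangle}=\tau_y$ for $l\ge k_b$. For $l<k_b$ let $\psi_{\langle l,y\rangle}$ be the member of $\mathcal R_b$ with label $l$, or the empty function if there is none. Then $\psi\in\mathcal P^2$, and $S$ identifies $\mathcal R_b$ with respect to $\psi$.

*qed Theorem 6.1*

The conditions found in this paper are all different from one another and from highness.

**Corollary 6.3** *Each of the following properties of $A$ implies the next, and none of these implications can be reversed:*

1. *$A$ is high.*
2. $C_{\rm EX}\in\mathrm{suit}[A]$.
3. $C_{\rm fin}\in\mathrm{suit}[A]$.
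4. *$C_n\in\mathrm{suit}[A]$ for all $n$.*

**Proof:** The implications follow from Theorem 6.1 and the inclusions between the description sets. Theorems 4.1 and 5.1 separate 3 from 4.

There is a PA set $A_0$ with $A_0'\equiv_TK$ [JS72]. It is not high₂, so it separates 2 from 3.

Friedberg's jump inversion theorem (see [Od89]), relativized to $K$, gives a $Y\ge_TK$ with $Y'\equiv_TY\oplus K'\equiv_TK''$. In particular $K'\not\le_TY$. Relativized to $A_0$, the same theorem gives an $A\ge_TA_0$ with $A'\equiv_TY$. This $A$ is PA and high₂ but not high, so it separates 1 from 2.

*qed Corollary 6.3*
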